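\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qedend}{\hspace*{0pt}\hfill$\square$\par}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{On the Order of Models Matching the Mean and the Mean-Square of Linear Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many states a linear model needs in order to reproduce exactly the steady-state mean and mean-square of the output of a linear stochastic system. Systems and models are single-input single-output, time-invariant, mean-square stable and driven by one Brownian motion. The input comes from an observable deterministic generator of order $\nu$ with imaginary spectrum. If the covariance of the stochastic moment is nonsingular, as it is for almost every system, then $\nu$ states suffice, which is optimal in the worst case. If it is singular, the answer depends on the arithmetic of the frequencies of the generator. For simple, equally spaced eigenvalues, fewer than $4\nu$ states suffice. For simple eigenvalues with algebraically independent positive frequencies, the worst-case order is $\Theta(\nu)$ for nullity one, $\nu^{(3\kappa-2)/(2\kappa-1)}$ up to a logarithmic factor for each fixed nullity $\kappa\ge2$, and $\Theta(\nu^{3/2})$ over all nullities.
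\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} steady-state response of a stable deterministic linear system to a signal generator of order $\nu$ can be reproduced by a model with $\nu$ states, however large the system is. This fact underlies model reduction by moment matching \cite{Ant,Ast}, which has been carried over to many classes of systems, see the survey \cite{Survey} and, for a recent instance, \cite{Niu}. For stochastic systems one would like to preserve the size of the fluctuations as well as the average response. Second-order statistics of systems with additive noise are the subject of covariance equivalent realizations \cite{You}, of partial stochastic realization \cite{ByrLin} and of the theory of structured state covariances \cite{Geo,Zare}. For multiplicative noise, balanced truncation \cite{BenDam,BenRed} and $\mathcal H_2$-type methods \cite{RedFre} aim at a small output error rather than at exact statistics.

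Moment matching for stochastic differential equations was developed by Scarciotti and Teel \cite{ST17,ST}. Their moment is a random process which is expensive to evaluate, so they also proposed constant-coefficient models of order $\nu$ preserving the mean, or the mean and the mean-square, of the steady-state output. The latter construction \cite[Proposition 5]{ST} rests on two Kronecker factorizations which, as they point out, can in general only be approximated. In fact, the first one forces the second moment matrix to have rank at most one (Remark~\ref{rem-kron}). This raises a question which, to our knowledge, has not been considered: can the mean-square be matched \emph{exactly} with an order that depends only on the generator, and what is that order?

We answer this question for deterministic generators, which is the setting of the mean-square models in \cite{ST}. The answer is governed by the nullity $\kappa$ of the $\nu\times\nu$ covariance matrix of the moment. If $\kappa=0$, then $\nu$ states suffice for every observable generator with imaginary spectrum. Thus the $\nu(\nu+1)/2$ constraints on the variance do not increase the worst-case order. If $\kappa>0$, an order $O(\nu^{3/2})$ suffices, and this bound cannot be improved. For simple eigenvalues with algebraically independent positive frequencies, the worst-case order is as follows.
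\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c}
nullity & worst-case order\\ \hline
$\kappa=0$ & $\nu$\\
$\kappa=1$ & $\Theta(\nu)$\\
fixed $\kappa\ge2$ & $\nu^{(3\kappa-2)/(2\kappa-1)}$, up to $O(\log\nu)$\\
$\nu/2\le\kappa<\nu$ & $\Theta(\nu\sqrt{\nu-\kappa})$
\end{tabular}
\end{center}
The exponents for $\kappa=1,2,3,\dots$ are $1,\frac43,\frac75,\dots$ and tend to $\frac32$. In contrast, for simple equally spaced eigenvalues the order is always below $4\nu$.

The mechanism is a resonance. A vector in the kernel of the covariance is an exact linear relation between the fluctuations at different frequencies. It requires poles of the model whose differences are differences of those frequencies. Independent frequencies allow few such coincidences, so most frequencies need states of their own.

Section~\ref{sec-pf} states the problem and Section~\ref{sec-ss} reduces it to the realization of a vector and a matrix. The models are constructed in Section~\ref{sec-rom} and the lower bounds are proved in Section~\ref{sec-low}. Section~\ref{sec-con} concludes. Two combinatorial lemmas are proved in the Appendix.

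\textbf{Notation.} The imaginary unit is $\iota$, the imaginary axis is $\Cx_0$ and the open left half-plane is $\Cx_{<0}$. We write $\sigma(A)$ for the spectrum, $\otimes$ for the Kronecker product, $\top$ for transposition without conjugation, $|X|$ for the cardinality of a set, and $x_+=\max(x,0)$. An exponential polynomial is a linear combination of functions $t^ae^{\lambda t}$, and the numbers $\lambda$ are its exponents. The $p$-jet of a function $f$ is $(f(0),\dots,f^{(p-1)}(0))$. The process $\W_t$ is a scalar standard Brownian motion, and stochastic equations are read in the sense of It\^o.

\section{Problem formulation}
\label{sec-pf}

By a \emph{system of order $n$} we mean
\begin{equation}
\label{eq-sys}
dx_t=(Ax_t+Bu_t)dt+(Fx_t+Gu_t)d\W_t,\quad y_t=Cx_t,
\end{equation}
with $x_t\in\R^n$, scalar $u_t$ and $y_t$, constant real coefficients and deterministic $x_0$. It is called \emph{stable} if it is mean-square stable, that is, if
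$$
\mathcal A=A\otimes I+I\otimes A+F\otimes F
$$
is Hurwitz. In this case $A$ is Hurwitz as well. The input is produced by
\begin{equation}
\label{eq-gen}
\dot\omega_t=S\omega_t,\qquad u_t=L\omega_t,\qquad \omega_t\in\R^\nu .
\end{equation}
The next assumption is in force throughout.

\begin{assumption}
\label{as-1}
The pair $(S,L)$ is observable and $\sigma(S)\subset\Cx_0$.
\end{assumption}

\begin{definition}
\label{def-match}
Consider a stable system (\ref{eq-sys}). A stable system of the same form, with output $\tilde y_t$, is a \emph{matching model} if, for every $\omega_0$,
$$
\lim_{t\to\infty}\big(E[y_t]-E[\tilde y_t]\big)=\lim_{t\to\infty}\big(E[y_t^2]-E[\tilde y_t^2]\big)=0 .
$$
\end{definition}

This is the property established in the proof of \cite[Proposition 5]{ST}. It is weaker than the condition $E[(y_t-\tilde y_t)^2]\to0$ written in \cite[Definition 6]{ST}, which we do not study.

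\begin{problem}
\label{pr-1}
Given the generator (\ref{eq-gen}), determine the least order of a matching model in the worst case over stable systems of all orders.
\end{problem}

Some results, when explicitly stated, use a further assumption. It holds for almost every choice of the frequencies.

\begin{assumption}
\label{as-2}
The eigenvalues of $S$ are simple. The nonzero ones are $\pm\iota\theta_1,\dots,\pm\iota\theta_N$, where $N=\lfloor\nu/2\rfloor$ and the numbers $\theta_a>0$ are algebraically independent over $\Q$.
\end{assumption}

When the eigenvalues are simple we write $\Lambda=\sigma(S)=\{s_1,\dots,s_\nu\}$. We denote by $v_j$ corresponding right eigenvectors and by $w_j$ the dual basis of row vectors, so that $w_je^{St}=e^{s_jt}w_j$.

\section{Steady-state mean and variance}
\label{sec-ss}

For a stable system, let $\Pi$ solve $A\Pi+BL=\Pi S$ and set
$$
m=C\Pi,\qquad K=F\Pi+GL .
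$$
Define the real symmetric matrix $V$ by
\begin{equation}
\label{eq-V}
a^\top Vb=\int_0^\infty (C\otimes C)e^{\mathcal At}\big(Ke^{-St}a\otimes Ke^{-St}b\big)dt
\end{equation}
for $a,b\in\Cx^\nu$. We call $(m,V)$ the \emph{data} of the system. The first part of the next lemma is a centered form of the steady-state computation in \cite{ST}.

\begin{lemma}
\label{lem-ss}
For a stable system, $E[y_t]-m\omega_t$ and $\mathrm{Var}[y_t]-\omega_t^\top V\omega_t$ tend to zero exponentially. A stable system is a matching model if and only if it has the same data. Moreover,
\begin{equation}
\label{eq-series}
V=\sum_{q\ge1}\int_{[0,\infty)^q}h_q^\top h_q\,dt_1\cdots dt_q,
\end{equation}
where
$$
h_q=Ce^{At_1}Fe^{At_2}\cdots Fe^{At_q}Ke^{-S(t_1+\dots+t_q)} .
$$
\end{lemma}

\textit{Proof:} The process $\xi_t=x_t-\Pi\omega_t$ satisfies $d\xi_t=A\xi_tdt+(F\xi_t+K\omega_t)d\W_t$. Hence $E[\xi_t]$ decays exponentially, while $\omega_t$ grows at most polynomially. By It\^o's formula, $M=E[\xi_t\otimes\xi_t]$ satisfies $\dot M=\mathcal AM+K\omega_t\otimes K\omega_t$ up to exponentially decaying terms. Variation of constants gives the first claim.

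The second claim follows because an exponential polynomial with imaginary exponents which tends to zero vanishes identically. To obtain (\ref{eq-series}), take $a=b$ real in (\ref{eq-V}) and expand $e^{\mathcal At}$ by iterated variation of constants, with $F\otimes F$ as the perturbation. All terms are non-negative, so summation and integration can be exchanged.
\qedend

In the language of \cite{ST}, $m$ and $V$ are the mean and the covariance of the stochastic moment $C\mathcal X_t$. The kernel of $V$ consists of the states of the generator at which the steady-state output is free of noise.

For $m\in\R^{1\times\nu}$ and $V\succeq0$, let $r(m,V)$ be the least order of a stable system with these data. Theorem~\ref{th-up} shows that it is always finite. We denote the rank of $V$ by $\rho$ and its nullity by $\kappa=\nu-\rho$. Problem~\ref{pr-1} thus concerns the numbers
$$
r_\kappa=\sup\{r(m,V):\ V\succeq0,\ \dim\ker V=\kappa\}.
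$$

\begin{remark}
\label{rem-gen}
Almost every stable system of a given order has $V\succ0$. Indeed, $\det V$ is a rational function of the coefficients. It is nonzero for $A=-I$, $F=0$, $CG=1$, where $h_1=e^{-t}Le^{-St}$ and $V\succ0$ by observability.
\end{remark}

\begin{remark}
\label{rem-kron}
In \cite[Proposition 5]{ST} the output matrix of the model must satisfy $\widetilde C\otimes\widetilde C=(C\otimes C)\mathcal K$, where $\mathcal K(\omega_t\otimes\omega_t)$ is the steady state of $E[x_t\otimes x_t]$. Multiplying by $\omega\otimes\omega$ gives $m^\top m+V=\widetilde C^\top\widetilde C$. This is impossible when $\nu\ge2$ and $V\succ0$.
\end{remark}

By a classical interpolation argument, the mean alone may require $\nu$ states.

\begin{lemma}
\label{lem-mean}
If $m=L(S-I)^{-1}$, then $r(m,V)\ge\nu$ for every $V$. Hence $r_\kappa\ge\nu$ for every $\kappa$.
\end{lemma}

\textit{Proof:} Suppose that a stable system of order $r<\nu$ has mean $m$. Write $C(sI-A)^{-1}B=P(s)/\chi(s)$, where $\chi$ is the characteristic polynomial of $A$. Since $m=LP(S)\chi(S)^{-1}$, we have $L[(S-I)P(S)-\chi(S)]=0$. The polynomial $(s-1)P(s)-\chi(s)$ has degree less than $\nu$, so it is zero by observability. Then $\chi(1)=0$, contradicting stability.
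\qedend

\section{Reduced-order models}
\label{sec-rom}

\subsection{Nonsingular covariance}

The first model estimates the derivatives of the input with fast filters, as in high-gain observers \cite{KhaPra}. The same filters are also used to shape the noise, which is why no further states are needed.

\begin{theorem}
\label{th-pd}
Suppose Assumption~\ref{as-1} holds. Let $m$ be arbitrary and $V\succ0$. For every sufficiently small $\eps>0$ there is a stable system of order $\nu$ with data $(m,V)$ in which $A$ is lower triangular with diagonal entries $-1/\eps$ and $F$ is strictly lower triangular. In particular, $r_0=\nu$.
\end{theorem}

\textit{Proof:} If $(A,B,F,G,C)$ has data $(m,V)$ for the generator $(\eps S,L)$, then $(A/\eps,B/\eps,F/\sqrt\eps,G/\sqrt\eps,C)$ has the same data for $(S,L)$. We therefore work with $(\eps S,L)$.

Let $\mathcal T$ be the set of real lower triangular $\nu\times\nu$ matrices with positive diagonal. In this proof subscripts of $x$ and $\zeta$ denote components. For $\Phi\in\mathcal T$ and $\beta\in\R^{1\times\nu}$, set
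$$
\zeta_l=\eps^{1-l}u-\eps^{\nu-l}(x_1+\dots+x_{l-1}),\qquad l=1,\dots,\nu,
$$
and consider the system with output $y=x_\nu$ given by
\begin{equation}
\label{eq-model}
\begin{aligned}
dx_k&=(\eps^{1-\nu}u-x_1-\dots-x_k)dt+(\Phi\zeta)_kd\W_t,\\
dx_\nu&=(\beta\zeta-x_\nu)dt+(\Phi\zeta)_\nu d\W_t,
\end{aligned}
\end{equation}
where $k=1,\dots,\nu-1$. Here $A$ is lower triangular with diagonal entries $-1$ and $F$ is strictly lower triangular. Hence $\sigma(\mathcal A)=\{-2\}$.

\emph{The mean.} The transfer function from $u$ to $E[\zeta_l]$ is $\eps^{1-l}(s/(s+1))^{l-1}$. The steady-state mean of $\zeta$ is therefore $O_\eps\omega$, where the $l$-th row of $O_\eps$ is $LS^{l-1}(I+\eps S)^{1-l}$. Since $O_0$ is the observability matrix, $O_\eps$ is invertible for small $\eps$. The steady-state mean of $y$ is $\beta O_\eps(I+\eps S)^{-1}\omega$, and we match $m$ by fixing
$$
\beta=m(I+\eps S)O_\eps^{-1}.
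$$
Furthermore, $K=\Phi O_\eps$.

\emph{The limit covariance.} The matrices $A$, $F$, $K$ and $C$ extend smoothly to $\eps=0$, although $B$ and $G$ need not. By (\ref{eq-V}), with $\eps S$ in place of $S$, the covariance $\mathcal V(\eps,\Phi)$ of (\ref{eq-model}) extends smoothly too.

Let $\phi=\Phi_{\nu\nu}$ and $D=[1\ \cdots\ 1\ 0]$, and note that $C=[0\ \cdots\ 0\ 1]$ and that $A$ does not depend on $\Phi$. At $\eps=0$ we have
$$
F=-\phi\,C^\top D,\qquad AC^\top=-C^\top,\qquad DC^\top=0 .
$$
Thus $h_1=Ce^{At_1}K$, $h_2=-\phi e^{-t_1}De^{At_2}K$ and $h_q=0$ for $q\ge3$. It follows that
$$
\mathcal V(0,\Phi)=O_0^\top\Phi^\top Q(\phi)\Phi O_0,
$$
with
$$
Q(\phi)=\int_0^\infty e^{A^\top t}\Big(C^\top C+\frac{\phi^2}{2}D^\top D\Big)e^{At}dt .
$$
The last diagonal entry of $Q(\phi)$ is $1/2$ for every $\phi$.

We claim that $Q(\phi)\succ0$ for $\phi>0$. Along a solution of $\dot x=Ax$ starting in $\ker Q(\phi)$, both $x_\nu$ and $x_1+\dots+x_{\nu-1}$ vanish identically. Then $\dot x_{\nu-1}\equiv0$, and $x_{\nu-1}\equiv0$ because the solution decays. Hence $x_1+\dots+x_{\nu-2}\equiv0$, and repeating the argument gives $x\equiv0$.

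\emph{Solving for $\Phi$.} By the Cholesky factorization with the coordinates in reverse order, $R\mapsto R^\top R$ is a diffeomorphism from $\mathcal T$ onto the positive definite matrices. Write $Q(\phi)=U(\phi)^\top U(\phi)$ and $O_0^{-\top}VO_0^{-1}=R^\top R$ with $U(\phi),R\in\mathcal T$. The equation $\mathcal V(0,\Phi)=V$ is equivalent to $U(\phi)\Phi=R$. Since $U(\phi)_{\nu\nu}=1/\sqrt2$, its unique solution in $\mathcal T$ is
\begin{equation}
\label{eq-Phi}
\Phi=U\big(\sqrt2R_{\nu\nu}\big)^{-1}R .
\end{equation}
This is smooth in $V$, so $\mathcal V(0,\cdot)$ is a diffeomorphism. By the implicit function theorem, $\mathcal V(\eps,\Phi)=V$ has a solution for all small $\eps$. Lemma~\ref{lem-mean} now gives $r_0=\nu$.
\qedend

\begin{remark}
Once $(m,V)$ is known, the design does not involve the order of the original system. It is a square system of $\nu(\nu+1)/2$ equations in $\Phi$, with a regular solution within $O(\eps)$ of the explicit matrix (\ref{eq-Phi}). As is usual with high-gain designs, a small $\eps$ produces large coefficients.
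\end{remark}

\subsection{Singular covariance}

By (\ref{eq-series}), every $h_q$ must take values in the row space of $V$. The next proposition turns a sufficiently rich family of such functions into a model. It uses the fact that a space of exponentials, observed on a short time scale, approaches a space of polynomials (compare \cite{dBR}). The splitting of $\rho$ into two factors is in the spirit of \cite{PatSto}.

\begin{proposition}
\label{prop-jet}
Let $V\succeq0$ have rank $\rho\ge1$ and complex row space $\mathcal C\subset\Cx^{1\times\nu}$. Let $\mathcal E$ be a finite-dimensional space of exponential polynomials with imaginary exponents, closed under differentiation and conjugation. Let $\mathcal H$ be the space of functions $f:\R\to\mathcal C$ such that the entries of $f(t)e^{St}$ belong to $\mathcal E$. If every element of $\mathcal C^p$ is the $p$-jet of a function in $\mathcal H$, then, for every $m$,
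$$
r(m,V)\le\dim\mathcal E+\nu\big(\lceil\rho/p\rceil+1\big).
$$
\end{proposition}

\textit{Proof:} Let $p'=\lceil\rho/p\rceil$. Let $\ell_1,\ell_2,\dots$ be the real orthonormal polynomials for the weight $e^{-2t}$ on $[0,\infty)$, with $\deg\ell_a=a-1$.

\emph{A factorization of $V$.} Consider real $\rho\times\nu$ matrices $R$ with rows in $\mathcal C$. Label the rows $R_{ab}$ by distinct pairs with $a\le p$ and $b\le p'$, and set $P_b=\sum_a\ell_aR_{ab}$. The space $\mathcal H$ is closed under conjugation, so the jet map has a linear right inverse which sends real jets to real functions. Use it to define $f_b\in\mathcal H$ with the same $p$-jet as $P_b(t/\eps)$.

The coordinates of $f_b$ in a fixed basis of $\mathcal H$ are $O(\eps^{1-p})$. By Taylor's formula there is a constant $k$ such that
$$
f_b(\eps t)=P_b(t)+O\big(\eps(1+t)^k\big),\qquad t\ge0,\quad 0<\eps\le1 .
$$
With $\varphi_b(t)=\eps^{-1/2}e^{-t/\eps}f_b(t)$, we obtain
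$$
\Psi_\eps(R):=\sum_{b=1}^{p'}\int_0^\infty\varphi_b^\top\varphi_b\,dt\ \longrightarrow\ R^\top R\qquad(\eps\to0).
$$
The maps $\Psi_\eps$ are quadratic, so their coefficients converge. They take values in the space of real symmetric matrices with rows in $\mathcal C$.

Write $V=R_0^\top R_0$ with $R_0\in\R^{\rho\times\nu}$. In the coordinates $R=YR_0$ the limit map is $Y\mapsto R_0^\top Y^\top YR_0$, which is a submersion onto that space at $Y=I$. By the implicit function theorem, with the coefficients of the quadratic map as parameters, there are $\eps>0$ and $R$ such that $\Psi_\eps(R)=V$. Fix them.

\emph{The model.} The real functions in $e^{-t/\eps}\mathcal E$ form a real space of dimension $\dim\mathcal E$. Let $A_1$ represent differentiation on this space and let $C_1$ represent evaluation at zero. Then $A_1$ is Hurwitz and
$$
\varphi_b(t)e^{St}=C_1e^{A_1t}M_b
$$
for some real matrices $M_b$. The vector $\psi(t)=(e^{-t}\ell_b(t))_{b\le p'}$ satisfies $\dot\psi=A_\psi\psi$ with $\sigma(A_\psi)=\{-1\}$. Put $A_2=A_\psi\otimes I+I\otimes S$, choose $B_0$ such that $S-B_0L$ is Hurwitz, and consider
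\begin{equation}
\label{eq-casc}
\begin{aligned}
dx^0_t&=\big((S-B_0L)x^0_t+B_0u_t\big)dt,\\
dx^2_t&=A_2x^2_tdt+(\psi(0)\otimes I)x^0_td\W_t,\\
dx^1_t&=A_1x^1_tdt+[M_1\ \cdots\ M_{p'}]x^2_td\W_t,\\
y_t&=mx^0_t+C_1x^1_t .
\end{aligned}
\end{equation}
This system has the stated order. It is stable because its matrix $A$ is block diagonal and Hurwitz and its matrix $F$ is strictly block triangular. The steady-state means of $x^0$, $x^2$ and $x^1$ are $\omega$, $0$ and $0$, so its mean is $m$. The only nonzero kernel in (\ref{eq-series}) is
$$
h_2(t_1,t_2)=\sum_b\psi_b(t_2)\varphi_b(t_1).
$$
Since the $\psi_b$ are orthonormal, the covariance is $\Psi_\eps(R)=V$.
\qedend

From now on we write
$$
\gamma_\kappa=\frac{3\kappa-2}{2\kappa-1}.
$$

\begin{theorem}
\label{th-up}
Suppose Assumption~\ref{as-1} holds. Let $m$ be arbitrary and let $V\succeq0$ have rank $\rho$ and nullity $\kappa$.
\begin{enumerate}
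\item[(i)] $r(m,V)\le\nu(2\lceil\sqrt\rho\,\rceil+1)$.
\item[(ii)] If the eigenvalues of $S$ are simple and equally spaced, then $r(m,V)<4\nu$.
\item[(iii)] If Assumption~\ref{as-2} holds and $\kappa=1$, then $r(m,V)\le11\nu$.
\item[(iv)] If Assumption~\ref{as-2} holds and $\kappa\ge2$, then $r(m,V)\le C_\kappa\nu^{\gamma_\kappa}$, where $C_\kappa$ depends only on $\kappa$.
\end{enumerate}
\end{theorem}

\textit{Proof:} If $V=0$, the first equation of (\ref{eq-casc}) with output $mx^0_t$ suffices. Otherwise we apply Proposition~\ref{prop-jet}. Recall that the $p$-jets of $p$ distinct exponentials form a basis of $\Cx^p$.

(i) Let $p=\lceil\sqrt\rho\,\rceil$ and let $\mathcal E$ be spanned by the entries of $t^ae^{St}$, $a<p$. By the Cayley--Hamilton theorem $\dim\mathcal E\le p\nu$. The space $\mathcal H$ contains all $\mathcal C$-valued polynomials of degree less than $p$.

(ii) Let $\iota\theta$ be the spacing, let $p=\rho$ and let $\lambda_a=\iota\theta(a-\frac{\rho+1}2)$ for $a=1,\dots,\rho$. The functions $e^{(s_j+\lambda_a)t}$ span a space $\mathcal E$ of dimension $\nu+\rho-1$, and $\mathcal H$ contains $e^{\lambda_at}c$ for all $c\in\mathcal C$. The resulting order is $3\nu+\rho-1$.

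(iii) Rescale the eigenvectors so that $\ker V$ is spanned by the real vector $\sum_{j\in\mathcal J}v_j$. Then $\mathcal C$ is spanned by the vectors $w_j-w_k$ with $j,k\in\mathcal J$ and $w_j$ with $j\notin\mathcal J$. The set $\{s_j:j\in\mathcal J\}$ is symmetric about zero. Number its elements $s_1,\dots,s_g$ by increasing imaginary part, and let
$$
Z=\{gb,\ gb+1:\ b=0,\dots,\lceil\nu/g\rceil-1\}.
$$
Take $p=\nu$, and let $\mathcal E$ be spanned by $t^a$, $a<\nu$, and by $e^{\pm(s_k+\iota\tau)t}$, $k\in\mathcal J$, $\tau\in Z$. Then $\dim\mathcal E\le9\nu$. The space $\mathcal H$ contains $t^ae^{-s_jt}w_j$ for $j\notin\mathcal J$, which gives all jets in these directions. It also contains
$$
f_{j,k,\tau}=e^{-(s_j+s_k+\iota\tau)t}(w_j-w_k),\qquad j,k\in\mathcal J,\ \tau\in Z .
$$

It remains to show that the jets of the $f_{j,k,\tau}$ span a space of dimension $\nu(g-1)$. Their coordinates in the basis $(w_j)$ are polynomials over $\Q(\iota)$ in the frequencies. By algebraic independence, their rank is at least the rank obtained for any other values of the frequencies. Take $s_j=\iota(j-\frac{g+1}2)$. Then, for $j<g$,
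$$
f_{j+1,k,gb}-f_{j,k,gb+1}=e^{-(s_{j+1}+s_k+\iota gb)t}(w_{j+1}-w_j).
$$
As $k$ and $b$ vary, the exponent takes at least $\nu$ distinct values. This gives the required rank.

(iv) Let $g=\lceil\nu^{1/(2\kappa-1)}\rceil+2\kappa$. We may assume $\kappa g\le\nu$, since (i) covers the finitely many other values of $\nu$. There are vectors $H_j\in\Cx^\kappa$ such that $\sum_jc_jw_j\in\mathcal C$ if and only if $\sum_jc_jH_j=0$. Choose successively disjoint sets $\mathcal J_1,\dots,\mathcal J_g$ of $\kappa$ indices each, so that the span of the vectors indexed by $\mathcal J_i$ contains every $H_j$ not chosen earlier. Let $\mathcal J$ be their union, and write $s_T=\sum_{k\in T}s_k$.

Fix $j\notin\mathcal J$. Call $T\subset\mathcal J$ admissible for $j$ if $|T|=\kappa$, if $s_k+s_l\ne0$ for all $k,l\in T$, and if $H_j\in\mathrm{span}\{H_k:k\in T\}$. Such sets can be built one index at a time. While $H_j$ is outside the current span, every $\mathcal J_i$ contains an index which enlarges the span, and we choose one of these. Afterwards we choose any index of $\mathcal J$. At each step fewer than $2\kappa$ indices are forbidden, and after $\kappa$ steps the span contains $H_j$. Hence at least
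$$
p=\big\lceil(g-2\kappa)^\kappa/\kappa!\big\rceil
$$
sets are admissible for $j$. Their sums $s_T$ are distinct by Assumption~\ref{as-2}. For each of them there is a vector $c_{j,T}\in\mathcal C$ which lies in $w_j+\mathrm{span}\{w_k:k\in T\}$.

Let $\mathcal E$ be spanned by the following functions and their conjugates:
$$
\begin{array}{ll}
e^{-s_Tt}, & T\subset\mathcal J,\ |T|=\kappa,\\
e^{-(s_j+s_T)t}, & T\subset\mathcal J,\ |T|=\kappa-1,\ j\notin\mathcal J,\\
t^ae^{s_kt}, & a<p,\ k\in\mathcal J .
\end{array}
$$
Then $\mathcal H$ contains the functions $e^{-(s_j+s_T)t}c_{j,T}$. With these we match the components of a given jet along all $w_j$, $j\notin\mathcal J$. The remainder is a jet with values in $\mathcal C\cap\mathrm{span}\{w_k:k\in\mathcal J\}$, and its Taylor polynomial belongs to $\mathcal H$. Proposition~\ref{prop-jet} bounds the order by a constant, depending on $\kappa$, times
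$$
\nu g^{\kappa-1}+g^{\kappa+1}+\nu^2g^{-\kappa}=O(\nu^{\gamma_\kappa}),
$$
as claimed.
\qedend

\section{Lower bounds on the order}
\label{sec-low}

We now show that the superlinear orders in Theorem~\ref{th-up} are necessary. No structure is imposed on the competing models.

\begin{theorem}
\label{th-low}
Suppose Assumptions~\ref{as-1} and \ref{as-2} hold. Let $1\le\rho<\nu$ and $\kappa=\nu-\rho$. For almost every $R\in\R^{\rho\times\nu}$, the matrix $V=R^\top R$ has the following properties for every $m$.
\begin{enumerate}
\item[(i)] If $\kappa\ge\nu/2$, then $r(m,V)\ge\nu\sqrt\rho/12$.
\item[(ii)] If $\kappa\ge2$, then $r(m,V)\ge c_\kappa\nu^{\gamma_\kappa}/\log\nu$, where $c_\kappa>0$ depends only on $\kappa$.
\end{enumerate}
\end{theorem}

The proof counts parameters by transcendence degree, a standard method in algebraic complexity \cite[Chapter 5]{BCS}. Applied to the whole model, this count gives only a bound linear in $\nu$. We apply it instead to the part of the model that is active at each frequency.

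\subsection{The part of a model active at one frequency}

For almost every $R$, the entries of $R$ are algebraically independent over the countable field generated by the entries of $v_1,\dots,v_\nu$. Fix such an $R$. The entries of $Rv_1,\dots,Rv_\nu$ are then algebraically independent over $\Q$. In particular, any $\rho$ of these vectors form a basis of $\Cx^\rho$.

Fix also a stable system of order $r$ with covariance $V$. Let $X=\sigma(A)$, and let $\mu(x)$ be the algebraic multiplicity of $x$ as an eigenvalue of $A$, with $\mu(x)=0$ for $x\notin X$. For $Y\subset X$ put $\mu(Y)=\sum_{x\in Y}\mu(x)$.

A complex function $z$ on the words in two letters is \emph{realized} by $(\hat A,\hat F,\hat b,\hat c)$ if $z(\mathsf a)=\hat c\,\mathsf a(\hat A,\hat F)\,\hat b$ for every word $\mathsf a$. We use two classical facts \cite[Chapter 2]{BerReu}. Realizations of least dimension are unique up to similarity. One is obtained from any realization by restricting to the reachable subspace and taking the quotient by its unobservable part.

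Let $z_j$ be the function realized by $(A-s_jI,F,Kv_j,C)$, and let $(A_j,F_j,b_j,c_j)$ be a minimal realization of it, of dimension $d_j$. Let $\mu_j(\lambda)$ be the algebraic multiplicity of $\lambda$ in $A_j$. Finally, let $\delta_j$ be the transcendence degree over $\Q$ of the field generated by the entries of $(A_j,F_j,b_j,c_j)$, minimized over all choices of basis.

\begin{lemma}
\label{lem-loc}
The following statements hold.
\begin{enumerate}
\item[(a)] $\mu_j(\lambda)\le\mu(\lambda+s_j)$.
\item[(b)] If $|T|=\kappa-1$ and $j\notin T$, then $z_j$ is a linear combination of the $z_k$ with $k\notin T\cup\{j\}$, and
$$
\mu_j(\lambda)\le\sum_{k\notin T\cup\{j\}}\mu(\lambda+s_k).
$$
\item[(c)] Every nonempty set $\mathcal I$ of indices contains an index $j$ with $\delta_j\ge\frac12\min(|\mathcal I|,\rho)$.
\end{enumerate}
\end{lemma}

\textit{Proof:} Statement (a) holds because $A_j$ is induced by $A-s_jI$ on a subquotient.

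For (b), express $Rv_j$ in the basis $\{Rv_k:k\notin T\cup\{j\}\}$. This gives a complex null vector $v_j-\sum_ka_kv_k$ of $V$. By (\ref{eq-series}), every $h_q$ annihilates it. The values of $z_k$ are the partial derivatives at the origin of the functions $h_qv_k$, so $z_j=\sum_ka_kz_k$. Hence $z_j$ has a realization with state matrices $\bigoplus_k(A-s_kI)$ and $\bigoplus_kF$, and the inequality follows as in (a).

For (c), let $\mathcal A_{jk}=A_j\otimes I+I\otimes A_k+F_j\otimes F_k$. This matrix is induced on a subquotient by $\mathcal A-(s_j+s_k)I$, so it is Hurwitz. Evaluating (\ref{eq-V}) on that subquotient gives
$$
(Rv_j)^\top Rv_k=-(c_j\otimes c_k)\mathcal A_{jk}^{-1}(b_j\otimes b_k).
$$
Thus the numbers on the left, for $j,k\in\mathcal I$, generate a field of transcendence degree at most $\sum_{j\in\mathcal I}\delta_j$. By the choice of $R$, this degree is the dimension of the variety of symmetric $|\mathcal I|\times|\mathcal I|$ matrices of rank at most $\rho'=\min(|\mathcal I|,\rho)$. That dimension is $\rho'(2|\mathcal I|-\rho'+1)/2\ge|\mathcal I|\rho'/2$.
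\qedend

Assumption~\ref{as-2} implies that a nonzero complex number has at most two representations of the form $s_j-s_k$. Consequently, two distinct translates of $\Lambda$ share at most two points, and two distinct points lie in at most two common translates.

\subsection{Large nullity}

\textit{Proof of Theorem~\ref{th-low}(i):} Let $\mathcal D$ be the finite set of those $\lambda\in\Cx$ for which $\lambda+\Lambda$ contains at least $\kappa+1$ points of $X$. Every eigenvalue $\lambda$ of $A_j$ belongs to $\mathcal D$. Indeed, $\lambda+s_j\in X$ by Lemma~\ref{lem-loc}(a). If $\lambda+s_k\in X$ held for fewer than $\kappa$ indices $k\ne j$, we could place all of them in $T$ and contradict Lemma~\ref{lem-loc}(b).

Suppose first that $|\mathcal D|>\sqrt{\nu/8}$, and pick $d=\lceil\sqrt{\nu/8}\,\rceil$ elements of $\mathcal D$. The corresponding translates meet pairwise in at most two points. Since $\rho\le\nu/2\le\kappa$, we get
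$$
r\ge d(\kappa+1)-d(d-1)\ge\frac{d\nu}4\ge\frac{\nu\sqrt\rho}{8}.
$$

Suppose now that $|\mathcal D|\le\sqrt{\nu/8}$. If $\mathcal D+s_j$ meets $\mathcal D+s_k$ for some $k\ne j$, then $s_j-s_k$ is a nonzero difference of two elements of $\mathcal D$. This happens for at most $2|\mathcal D|^2\le\nu/4$ indices $j$. For the remaining indices the sets $\mathcal D+s_j$ are disjoint, so by Lemma~\ref{lem-loc}(a) their dimensions $d_j$ add up to at most $r$. Hence at least $\nu/2\ge\rho$ indices satisfy $d_j\le4r/\nu$.

By Lemma~\ref{lem-loc}(c), one of these has $\delta_j\ge\rho/2$. Writing $A_j$ in Jordan form shows that $\delta_j\le d_j^2+3d_j\le4d_j^2$. Therefore $4r/\nu\ge\sqrt{\rho/8}$, and $r\ge\nu\sqrt\rho/12$.
\qedend

\subsection{Fixed nullity}

For small $\kappa$ many poles can be shared by all frequencies, as they are in the proof of Theorem~\ref{th-up}(iv). We show that, for a typical $j$, both $d_j$ and $\delta_j$ are nevertheless controlled by a small set of poles.

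\textit{Proof of Theorem~\ref{th-low}(ii):} After adjusting $c_\kappa$ we may assume $\nu\ge2\kappa$, so that $\rho\ge N$. Number the eigenvalues so that $s_j=\iota\theta_j$ for $j\le N$, and let $X_1,\dots,X_N\subset X$ be the sets given by Lemma~\ref{lem-cover} in the Appendix. Then
\begin{equation}
\label{eq-cover}
\sum_{j=1}^N\mu(X_j)\le2r\log_2r .
\end{equation}

Fix $j\le N$ and put $\eta=\mu(X_j)$ and $\alpha=1/(\kappa-1)$. An eigenvalue $\lambda$ of $A_j$ is \emph{of the first kind} if $\lambda+s_j\in X_j$, and \emph{of the second kind} otherwise. In the second case $\lambda+s_j\in X\setminus X_j$, and Lemma~\ref{lem-cover} gives
\begin{equation}
\label{eq-second}
X\cap\{\lambda+s_k:k\ne j\}\subset X_j .
\end{equation}

\emph{A bound on $d_j$.} By Lemma~\ref{lem-loc}(a), the eigenvalues of the first kind have total multiplicity at most $\eta$. Let $Y_l=\{x\in X_j:\mu(x)\ge l\}$, so that $\sum_{l\ge1}|Y_l|=\eta$. For $\lambda$ of the second kind, apply Lemma~\ref{lem-loc}(b) with $T$ consisting of the $\kappa-1$ indices $k\neq j$ with the largest values of $\mu(\lambda+s_k)$. In view of (\ref{eq-second}), this yields
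$$
\mu_j(\lambda)\le\sum_{l\ge1}\big(|Y_l\cap(\lambda+\Lambda)|-\kappa+1\big)_+ .
$$
Summing over $\lambda$ and using Lemma~\ref{lem-shadow} in the Appendix,
\begin{equation}
\label{eq-dj}
d_j\le\eta+a_\kappa\sum_{l\ge1}|Y_l|^{1+\alpha}\le\eta+a_\kappa\eta^{1+\alpha}.
\end{equation}

\emph{A bound on $\delta_j$.} Write $A_j$ in Jordan form. Its eigenvalues, together with $b_j$ and $c_j$, account for at most $3d_j$ numbers. The rows and columns of $F_j$ associated with eigenvalues of the first kind contain at most $2\eta d_j$ entries. It remains to describe the blocks of $F_j$ between eigenvalues of the second kind.

By Lemma~\ref{lem-loc}(b), $z_j$ has a realization on $\mathcal U=\bigoplus_{k\ne j}\Cx^r$ with state matrices $A'=\bigoplus_{k\ne j}(A-s_kI)$ and $F'=\bigoplus_{k\ne j}F$. The minimal state space is therefore $\mathcal M=\mathcal U_1/\mathcal U_0$ for some subspaces $\mathcal U_0\subset\mathcal U_1\subset\mathcal U$ invariant under $A'$ and $F'$. Denote generalized eigenspaces by a superscript $\lambda$. The quotient map sends $\mathcal U_1^\lambda$ onto $\mathcal M^\lambda$. Choose a linear right inverse $\Gamma_\lambda:\mathcal M^\lambda\to\mathcal U_1^\lambda$ and a linear extension $\Upsilon_\lambda:\mathcal U^\lambda\to\mathcal M^\lambda$ of this map. Since $\mathcal U_1$ is invariant under $F'$, the blocks of $F_j$ are
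$$
(F_j)_{\lambda\lambda'}=\Upsilon_\lambda F'_{\lambda\lambda'}\Gamma_{\lambda'} .
$$

Fix a basis of each generalized eigenspace of $A$. If $\lambda$ is of the second kind, then by (\ref{eq-second}) $\mathcal U^\lambda$ is a direct sum of such eigenspaces, belonging to distinct points of $X_j$. Thus $\dim\mathcal U^\lambda\le\eta$, and the maps $\Gamma_\lambda$ and $\Upsilon_\lambda$ of the second kind have at most $2\eta d_j$ entries altogether. If both $\lambda$ and $\lambda'$ are of the second kind, every nonzero entry of $F'_{\lambda\lambda'}$ is one of the $\eta^2$ entries of $F$ between the eigenspaces belonging to $X_j$. With (\ref{eq-dj}) we conclude that
\begin{equation}
\label{eq-delta}
\delta_j\le3d_j+4\eta d_j+\eta^2\le a'_\kappa\,\mu(X_j)^{2+\alpha},
\end{equation}
where $a'_\kappa$ depends only on $\kappa$.

\emph{Conclusion.} By (\ref{eq-cover}), at least $N/2$ indices $j\le N$ satisfy $\mu(X_j)\le(4r\log_2r)/N$. By Lemma~\ref{lem-loc}(c), one of them has $\delta_j\ge N/4$. Hence (\ref{eq-delta}) gives
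$$
r\log_2r\ge\frac N4\Big(\frac{N}{4a'_\kappa}\Big)^{1/(2+\alpha)} .
$$
We have $1+1/(2+\alpha)=\gamma_\kappa$, and either $r\ge\nu^2$ or $\log_2r\le2\log_2\nu$. The claim follows.
\qedend

Combining Lemma~\ref{lem-mean} with Theorems~\ref{th-pd}, \ref{th-up} and \ref{th-low} gives our answer to Problem~\ref{pr-1}.

\begin{corollary}
\label{cor}
Suppose Assumptions~\ref{as-1} and \ref{as-2} hold and $\nu\ge2$. Then $r_0=\nu$, $\nu\le r_1\le11\nu$, and
$$
\begin{array}{ll}
c_\kappa\nu^{\gamma_\kappa}/\log\nu\le r_\kappa\le C_\kappa\nu^{\gamma_\kappa}, & 2\le\kappa<\nu,\\[1mm]
\frac1{12}\nu\sqrt{\nu-\kappa}\le r_\kappa\le5\nu\sqrt{\nu-\kappa}, & \nu/2\le\kappa<\nu .
\end{array}
$$
Moreover, $\frac1{21}\nu^{3/2}\le\max_\kappa r_\kappa\le5\nu^{3/2}$.
\end{corollary}

\textit{Proof:} Use $2\lceil\sqrt\rho\,\rceil+1\le5\sqrt\rho$ for $\rho\ge1$. For the last lower bound take $\rho=\lfloor\nu/2\rfloor\ge\nu/3$.
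\qedend

In particular, under these assumptions there are stable systems with at least $\nu^{3/2}/21$ states which have no matching model of smaller order.

\begin{remark}
The lower bounds concern exact matching. By Theorem~\ref{th-pd}, $r(m,V+\eps I)\le\nu$ for every $\eps>0$. The least order can therefore jump from at most $\nu$ to $\Theta(\nu^{3/2})$ at the boundary of the cone of covariances. It is also discontinuous in the generator: by Theorem~\ref{th-up}(ii), an arbitrarily small detuning of equally spaced frequencies can raise the worst case from below $4\nu$ to $\Theta(\nu^{3/2})$.
\end{remark}

\begin{remark}
It matters that the model has one Brownian motion, like the mean-square models of \cite{ST}. With $\rho$ independent ones, $2\nu$ states suffice. Write $V=\sum_{i=1}^\rho R_i^\top R_i$ and, by observability, $R_i=LP_i(S)$ for real polynomials $P_i$. Append
$$
dx^1_t=(S-I)x^1_tdt+\sum_iP_i(S)x^0_td\W^i_t
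$$
to the first equation of (\ref{eq-casc}), and take $y_t=mx^0_t+\sqrt2Lx^1_t$. The $i$-th noise contributes the kernel $\sqrt2e^{-t}R_i$, so the covariance is $V$.
\end{remark}

\section{Conclusions}
\label{sec-con}

For an observable deterministic generator with imaginary spectrum, the steady-state mean and mean-square of a stable linear stochastic system can be matched exactly by a stable constant-coefficient model whose order is bounded in terms of $\nu$ alone. For almost every system $\nu$ states are enough. For singular covariances the order depends on the frequencies, and for algebraically independent frequencies we have found the worst-case exponent for every fixed nullity and the overall worst case $\Theta(\nu^{3/2})$. We have not determined whether the logarithm in Theorem~\ref{th-low}(ii) can be removed. Stochastic generators and the numerical conditioning of the models are also left open.

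\appendix

In this appendix Assumption~\ref{as-2} holds. Choose $\Q$-linear maps $\pi_1,\dots,\pi_N:\Cx\to\Q$ with $\pi_a(\iota\theta_a)=1$ and $\pi_a(\iota\theta_b)=0$ for $b\ne a$. The first lemma uses the halving argument of heavy-path decompositions \cite{SleTar}.

\begin{lemma}
\label{lem-cover}
Every finite nonempty $X\subset\Cx$ has subsets $X_1,\dots,X_N$ with the following properties. Each point belongs to at most $2\log_2|X|$ of them. If $x,x'\in X$ are distinct and $x-x'=\iota\theta_a-s$ for some $s\in\Lambda$, then $x\in X_a$ or $x'\in X_a$.
\end{lemma}

\textit{Proof:} For each $a$, partition $X$ according to the values of $(\pi_1,\dots,\pi_{a-1})$. In each class select a most frequent value of $\pi_a$, and put into $X_a$ the points of the class which have another value. Whenever this happens to a point, its class in the next partition is at most half as large. It therefore happens at most $\log_2|X|$ times to each point. Enlarge the sets $X_a$ by repeating the procedure with the maps in reverse order.

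If $x$ and $x'$ are as in the statement, then $\pi_a(x)\ne\pi_a(x')$, and at most one other map $\pi_b$ separates them. So, in one of the two procedures, they lie in the same class when $\pi_a$ is examined. At least one of them is then put into $X_a$.
\qedend

The second lemma is a lattice analogue of bounds for partial shadows of set systems \cite{BolEcc,Fitch}. We prove the form that we need directly.

\begin{lemma}
\label{lem-shadow}
For every $\kappa\ge2$ there is a constant $a_\kappa\ge1$, depending only on $\kappa$, such that every finite $Y\subset\Cx$ satisfies
$$
\Delta_\kappa(Y):=\sum_{\lambda\in\Cx}\big(|Y\cap(\lambda+\Lambda)|-\kappa+1\big)_+\le a_\kappa|Y|^{\frac{\kappa}{\kappa-1}} .
$$
\end{lemma}

\textit{Proof:} We have $(d-1)_+\le\binom d2$, and each pair of points lies in at most two translates of $\Lambda$. Hence $\Delta_2(Y)\le|Y|^2$.

Let $\kappa\ge3$, $\alpha=1/(\kappa-1)$ and $a_\kappa=(1+a_{\kappa-1})/\alpha$. We use induction on $\kappa$ and then on $|Y|$. The maps $\pi_a$ separate the points of $\Lambda$. If they are all constant on $Y$, each translate meets $Y$ at most once and $\Delta_\kappa(Y)=0$.

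Otherwise there are $a$ and $t$ such that the two sides $\{\pi_a\le t\}$ and $\{\pi_a>t\}$ split $Y$ into nonempty parts. Name them $Y_0$ and $Y_1$ so that their sizes satisfy $y_0\ge y_1$. A translate $\lambda+\Lambda$ has at most one point on the side opposite to $\lambda$. This point is $\lambda+\iota\theta_a$ if $\pi_a(\lambda)\le t$, and $\lambda-\iota\theta_a$ otherwise. Thus each $\lambda$ contributes at most one to
$$
\Delta_\kappa(Y)-\Delta_\kappa(Y_0)-\Delta_\kappa(Y_1),
$$
and it contributes only if that point exists and lies in $Y$.

It follows that at most $y_1$ values of $\lambda$ on the side of $Y_0$ contribute, and at most $y_0$ on the side of $Y_1$. A contributing $\lambda$ on the side of $Y_1$ must also satisfy $|Y_1\cap(\lambda+\Lambda)|\ge\kappa-1$. The number of these is therefore at most
$$
\min\big(y_0,\Delta_{\kappa-1}(Y_1)\big)\le y_0^\alpha\Big(a_{\kappa-1}y_1^{\frac1{1-\alpha}}\Big)^{1-\alpha}\le a_{\kappa-1}y_0^\alpha y_1 .
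$$
By the induction hypothesis and convexity,
$$
\begin{aligned}
\Delta_\kappa(Y)&\le a_\kappa\big(y_0^{1+\alpha}+y_1^{1+\alpha}+\alpha y_0^\alpha y_1\big)\\
&\le a_\kappa\big(y_0^{1+\alpha}+(1+\alpha)y_0^\alpha y_1\big)\le a_\kappa(y_0+y_1)^{1+\alpha},
\end{aligned}
$$
which completes the induction.
\qedend

\begin{thebibliography}{99}

\bibitem{Ant} A.~C. Antoulas, \emph{Approximation of Large-Scale Dynamical Systems}. SIAM, 2005.

\bibitem{Ast} A.~Astolfi, ``Model reduction by moment matching for linear and nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~10, pp. 2321--2336, 2010.

\bibitem{Survey} G.~Scarciotti and A.~Astolfi, ``Interconnection-based model order reduction -- a survey,'' \emph{Eur. J. Control}, vol.~75, 2024.

\bibitem{Niu} Z.~Niu, G.~Scarciotti, and A.~Astolfi, ``Interconnection-based model reduction for linear hybrid systems,'' arXiv:2601.16149, 2026.

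\bibitem{You} A.~Yousuff, D.~A. Wagie, and R.~E. Skelton, ``Linear system approximation via covariance equivalent realizations,'' \emph{J. Math. Anal. Appl.}, vol.~106, 1985.

\bibitem{ByrLin} C.~I. Byrnes and A.~Lindquist, ``On the partial stochastic realization problem,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~8, 1997.

\bibitem{Geo} T.~T. Georgiou, ``The structure of state covariances and its relation to the power spectrum of the input,'' \emph{IEEE Trans. Autom. Control}, vol.~47, no.~7, 2002.

\bibitem{Zare} A.~Zare, Y.~Chen, M.~R. Jovanovi\'c, and T.~T. Georgiou, ``Low-complexity modeling of partially available second-order statistics: theory and an efficient matrix completion algorithm,'' arXiv:1412.3399, 2014.

\bibitem{BenDam} P.~Benner and T.~Damm, ``Lyapunov equations, energy functionals, and model order reduction of bilinear and stochastic systems,'' \emph{SIAM J. Control Optim.}, vol.~49, no.~2, pp. 686--711, 2011.

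\bibitem{BenRed} P.~Benner and M.~Redmann, ``Model reduction for stochastic systems,'' \emph{Stoch. Partial Differ. Equ. Anal. Comput.}, vol.~3, no.~3, pp. 291--338, 2015.

\bibitem{RedFre} M.~Redmann and M.~A. Freitag, ``Optimization based model order reduction for stochastic systems,'' \emph{Appl. Math. Comput.}, vol.~398, 2021.

\bibitem{ST17} G.~Scarciotti and A.~R. Teel, ``Model order reduction of stochastic linear systems by moment matching,'' in \emph{20th IFAC World Congress}, 2017.

\bibitem{ST} G.~Scarciotti and A.~R. Teel, ``On moment matching for stochastic systems,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~2, pp. 541--556, 2022, arXiv:2105.01680.

\bibitem{KhaPra} H.~K. Khalil and L.~Praly, ``High-gain observers in nonlinear feedback control,'' \emph{Int. J. Robust Nonlinear Control}, vol.~24, no.~6, 2014.

\bibitem{dBR} C.~de~Boor and A.~Ron, ``On multivariate polynomial interpolation,'' \emph{Constr. Approx.}, vol.~6, 1990.

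\bibitem{PatSto} M.~S. Paterson and L.~J. Stockmeyer, ``On the number of nonscalar multiplications necessary to evaluate polynomials,'' \emph{SIAM J. Comput.}, vol.~2, no.~1, 1973.

\bibitem{BCS} P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi, \emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem{BerReu} J.~Berstel and C.~Reutenauer, \emph{Noncommutative Rational Series with Applications}. Cambridge University Press, 2011.

\bibitem{SleTar} D.~D. Sleator and R.~E. Tarjan, ``A data structure for dynamic trees,'' \emph{J. Comput. Syst. Sci.}, vol.~26, no.~3, 1983.

\bibitem{BolEcc} B.~Bollob\'as and T.~Eccles, ``Partial shadows of set systems,'' \emph{Combin. Probab. Comput.}, vol.~24, 2015.

\bibitem{Fitch} M.~Fitch, ``Kruskal-Katona type problem,'' arXiv:1805.00340, 2018.

\end{thebibliography}

\end{document}
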